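# POINTWISE EFFICIENCY OF BAYES ESTIMATES UNDER KULLBACK–LEIBLER LOSS

Claude

*Autonomous unpublished manuscript*

We compare the Kullback–Leibler risk of a Bayes estimate, whose prior does not change with the sample size, with the risk of a competing sequence of estimators. The data are i.i.d. The model and the competitor satisfy a moment condition on likelihood ratios, which holds for densities bounded away from zero and infinity and for Gaussian models with bounded means. Let $r_n\to0$ be an entropy rate of the model, with $nr_n^2/(\log n)^2\to\infty$. Then every competitor is matched, up to $o(r_n^2)$ and uniformly in the parameter, by the Bayes estimate of a single prior on the model. This can fail when $nr_n^2=(\log n)^2$. An arbitrary prior matches the competitor at almost every parameter. With no entropy condition, a single prior does as well as the competitor, up to a factor $1+o(1)$, at every parameter where the competitor's risk is $n^{-b+o(1)}$ with $0<b<1$. Regression and many normal means serve as examples.

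## 1. Introduction

For a fixed sample size, Bayes rules and their limits form a complete class [Wald (1950)]. The prior that matches a given estimator depends on the sample size, however. In Bayesian inference the prior is chosen once, and it is natural to ask how much is lost by this.

Shen and Wasserman (2001) and Ghosal, Ghosh and van der Vaart (2000) gave general bounds on posterior rates. In Section 4.4 of their paper, Shen and Wasserman point out a gap between average and pointwise optimality. A Bayes estimate minimizes the average risk, yet at a given parameter a sieve or penalized likelihood estimator may beat it by an unbounded factor. Two questions follow. How large can the set of such parameters be? Can it be removed by a good choice of prior?

We answer both for Kullback–Leibler loss, under the moment condition (2.1) below. Let $R_n(\pi,\theta)$ be the risk of the Bayes estimate and $R_n(T,\theta)$ the risk of a competitor $T$. Suppose that the Hellinger entropy of the parameter space at radius $r_n\to0$ is at most $nr_n^2$, and that $nr_n^2/(\log n)^2\to\infty$. We prove that, for all large $n$,

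$$R_n(\pi,\theta)\le R_n(T,\theta)+Cr_n^2\left(\frac{(\log n)^2}{nr_n^2}\right)^{1/6}.\tag{1.1}$$

For every prior this holds at almost every $\theta$. For a suitable prior, depending on $T$ but not on $n$, it holds uniformly at every $\theta$. The competitor is subject to no regularity in $n$, and its risk appears with coefficient one. In particular, when the minimax risk is of order $r_n^2$, one prior on the parameter space attains it up to a factor $1+o(1)$. The threshold $(\log n)^2$ cannot be lowered for the uniform statement. We also give a version with no entropy condition, in which the remainder adapts to the polynomial rate of $T$ at each $\theta$.

Most earlier results on Bayes procedures concern rates, up to constants or logarithms. See, for example, Zhao (2000), Ritov, Bickel, Gamst and Kleijn (2014) and Nguyen, Westerhout and Arbel (2026). Hoffmann, Rousseau and Schmidt-Hieber (2015) give a generic construction, with priors that depend on $n$. On superefficiency, see Le Cam (1953), Brown, Low and Zhao (1997) and Barron and Hengartner (1998).

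The closest work concerns cumulative risk. Barron (1987) and Yang and Barron (1999) bound $\sum_{k<n}R_k(\pi,\theta)$, and Ryabko (2019) shows that a discrete prior matches the cumulative risk of any predictor up to $O(\log n)$. Such bounds control averages of Bayes estimates over sample sizes. They do not control the Bayes estimate at a given $n$, and they do not imply that it is asymptotically minimax, since the worst parameter can move with $n$.

Section 2 sets up notation, and Section 3 bounds the risk at a single sample size. The general theorems are in Section 4. Regression is treated in Section 5. Section 6 treats many normal means and contains the counterexample at the threshold. Section 7 describes the limits of the results, and the Appendix holds the remaining proofs.

Three ideas are borrowed. Perturbing a mixture toward a competing density is familiar from Li and Barron (2000). Lemma 3 uses the shuffling method for sample amplification of Axelrod, Garg, Han, Sharan and Valiant (2024). The use of a fixed point to make every parameter look typical goes back to Levin's neutral measures; see Levin (1976) and Gács (2005).

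## 2. Notation

The observations $Y_1,Y_2,\ldots$ are i.i.d. with density $p_\theta$, $\theta\in\Omega$, relative to a $\sigma$-finite measure, and $p_\theta(y)$ is jointly measurable. Write $Y^n=(Y_1,\ldots,Y_n)$. For densities $p$ and $q$ let

$$K(p,q)=\int p\log\frac pq,\qquad h^2(p,q)=\int(\sqrt p-\sqrt q)^2,\qquad \chi^2(p,q)=\int\frac{(p-q)^2}{q}.$$

In the arguments of these functions we write $\theta$ for $p_\theta$.

Throughout the paper we assume that the model is contained in a class $\mathcal Q$ of strictly positive densities such that, for some $B\ge1$,

$$\int\frac{q_1}{q_2}\,\frac{(q_3-q_4)^2}{q_4}\le B\,h^2(q_3,q_4)\qquad\text{for all }q_1,\ldots,q_4\in\mathcal Q.\tag{2.1}$$

Taking $q_1=q_2$ shows that, on $\mathcal Q$,

$$h^2\le K\le\chi^2\le Bh^2\le2B.\tag{2.2}$$

If all ratios of members of $\mathcal Q$ are at most $\rho$, then (2.1) holds with $B=\rho(1+\sqrt\rho)^2$. Gaussian models are checked in Section 4.4. The letter $C$ denotes constants that depend only on $B$, unless we say otherwise.

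An *estimator* is a sequence $T=(T_n)$, where $T_n\in\mathcal Q$ is a measurable function of $Y^n$ and possibly of an independent auxiliary variable with known law. The *Bayes estimate* for a prior $\pi$ on $\Omega$ is the predictive density $\hat p_n=\int p_\eta\,d\pi(\eta|Y^n)$. The risks are

$$R_n(T,\theta)=E_\theta K(\theta,T_n),\qquad R_n(\pi,\theta)=E_\theta K(\theta,\hat p_n).$$

We also put

$$U_n(\pi,\theta,u)=E_\theta\,\pi\big(\{\eta:h(\theta,\eta)>u\}\,\big|\,Y^n\big).$$

A *$u$-net* of $A\subset\Omega$ is a subset of $A$ that comes within Hellinger distance $u$ of every point of $A$. The entropy $H(u,A)$ is the logarithm of the size of a smallest $u$-net. We shall use Pinsker's inequality and the variational inequality

$$E_Pf\le K(P,Q)+\log E_Qe^f.\tag{2.3}$$

The first lemma is a standard bound of the type due to Le Cam (1973) and Birgé (1983). Set $D=(3B+15)^{1/2}$.

**LEMMA 1.** *Let $n\ge2$, and let $A\ne\emptyset$ satisfy $H(r,A)\le nr^2$. There is a function $S$ of the first $\lfloor n/2\rfloor$ observations, taking finitely many values in $A$, such that*

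$$P_\theta\big(h(\theta,S)>Dr\big)\le2e^{-nr^2}\qquad\text{for all }\theta\in A.$$

*Moreover, for every prior $\pi$ for which $A$ is measurable,*

$$\int U_n(\pi,\theta,2Dr)\,d\pi(\theta)\le2\pi(A^c)+4e^{-nr^2}.\tag{2.4}$$

The proof is in the Appendix.

## 3. Upper bounds on $R_n(\pi,\theta)$

We first compare the Bayes estimate with an estimator that uses fewer observations. If that estimator were much better at $\theta$, a certain statistic with mean one under the prior would be very large under $P_\theta$.

**LEMMA 2.** *Let $1\le k\le n$ and $0<\gamma\le1/2$, and let $q\in\mathcal Q$ be an estimate computed from $Y^{n-k}$. Define*

$$L=\int\prod_{i=n-k+1}^{n+1}\left\{1-\gamma+\gamma\frac{q(Y_i)}{p_\eta(Y_i)}\right\}d\pi(\eta|Y^{n+1}).\tag{3.1}$$

*Then $\int E_\theta L\,d\pi(\theta)=1$. For every $\theta\in\Omega$,*

$$R_n(\pi,\theta)\le E_\theta K(\theta,q)+4B^2\gamma V+\frac{(E_\theta\log L)^+}{\gamma k},$$

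*where $V=E_\theta\int h^2(\theta,\eta)\,d\pi(\eta|Y^n)$.*

PROOF. The product of $L$ and the marginal density of $Y^{n+1}$ is

$$\int\prod_{i\le n-k}p_\eta(y_i)\prod_{i=n-k+1}^{n+1}\{(1-\gamma)p_\eta(y_i)+\gamma q(y_i)\}\,d\pi(\eta).\tag{3.2}$$

For each value of the auxiliary variable this is a probability density, because $q$ involves only $y_1,\ldots,y_{n-k}$. This gives the first claim.

Put $x_i(\eta)=q(Y_i)/p_\eta(Y_i)-1$. Jensen's inequality and the bound $\log(1+u)\ge u-u^2$, valid for $u\ge-1/2$, give

$$\log L\ge\sum_{i=n-k+1}^{n+1}\int\big(\gamma x_i-\gamma^2x_i^2\big)\,d\pi(\eta|Y^{n+1}).$$

The posterior is symmetric in the data, so these $k+1$ terms have the same expectation under $P_\theta$. We evaluate the last one. With $y=Y_{n+1}$,

$$d\pi(\eta|Y^{n+1})=\frac{p_\eta(y)}{\hat p_n(y)}\,d\pi(\eta|Y^n).$$

Condition on $Y^n$ and $q$, and integrate over $y$. The expectation of $\int x_{n+1}\,d\pi(\eta|Y^{n+1})$ is

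$$\int p_\theta\Big(\frac q{\hat p_n}-1\Big)\ge\int p_\theta\log\frac q{\hat p_n}=K(\theta,\hat p_n)-K(\theta,q).$$

For the quadratic term, use $1/\hat p_n\le\int p_\zeta^{-1}\,d\pi(\zeta|Y^n)$ and (2.1). Its expectation is

$$\int\left\{\int\frac{p_\theta}{\hat p_n}\frac{(q-p_\eta)^2}{p_\eta}\right\}d\pi(\eta|Y^n)\le B\int h^2(q,\eta)\,d\pi(\eta|Y^n).$$

Also $h^2(q,\eta)\le2K(\theta,q)+2h^2(\theta,\eta)$. Writing $R'=E_\theta K(\theta,q)$, we obtain

$$E_\theta\log L\ge(k+1)\big\{\gamma(R_n(\pi,\theta)-R')-2B\gamma^2(R'+V)\big\}.$$

If $R'\le BV$, then $R'+V\le2BV$ and the lemma follows. If $R'>BV$, then convexity of $K$ and (2.2) give $R_n(\pi,\theta)\le BV<R'$. □

Next we show that the competitor can spare the $k$ observations.

**LEMMA 3.** *Let $A\ne\emptyset$, $H(r,A)\le nr^2$ and $1\le k\le n/2$. For every estimator $T$ there is an estimate $q\in\mathcal Q$, computed from $Y^{n-k}$, such that*

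$$E_\theta K(\theta,q)\le R_n(T,\theta)+C\frac{kr^3}{\sqrt n}+4Be^{-nr^2}\qquad\text{for all }\theta\in A.$$

PROOF. Put $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$, and let $S$ be as in Lemma 1. Choose a uniformly random subset $I$ of $\{1,\ldots,n_2\}$ of size $k$. Form a vector $Z$ of length $n_2$ by filling the positions in $I$ with independent draws from $p_S$ and the other positions with $Y_{n_1+1},\ldots,Y_{n-k}$. For $f\in\mathcal Q$, let $f^*=f$ if $h(f,S)\le(1+\sqrt B)Dr$, and let $f^*=p_S$ otherwise. Define $q=\{T_n(Y^{n_1},Z)\}^*$.

Fix $\theta\in A$ and condition on a value of $Y^{n_1}$ for which $h(\theta,S)\le Dr$. If $f$ is replaced by $p_S$, then

$$K(\theta,f)\ge h^2(\theta,f)>BD^2r^2\ge K(\theta,S).$$

If it is not replaced, then $h(\theta,f)\le(2+\sqrt B)Dr$. In both cases

$$K(\theta,f^*)\le\min\{K(\theta,f),Cr^2\}.\tag{3.3}$$

The density of $Z$ relative to $P_\theta^{n_2}$ is $E_I\prod_{i\in I}p_S(z_i)/p_\theta(z_i)$. Let $\chi=\chi^2(S,\theta)\le BD^2r^2$, and let $I'$ be an independent copy of $I$. The second moment of this density is

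$$E(1+\chi)^{|I\cap I'|}\le(1+k\chi/n_2)^k\le\exp(k^2\chi/n_2).$$

The first inequality holds because a convex function of a hypergeometric variable has mean no larger than that for the corresponding binomial variable [Hoeffding (1963), Theorem 4].

Hence the Kullback–Leibler divergence of the law of $Z$ from $P_\theta^{n_2}$ is at most $k^2\chi/n_2$. Their total variation distance is therefore at most $Ckr/\sqrt n$. By (3.3), replacing $Z$ with a true sample changes the conditional risk by at most $Ckr^3/\sqrt n$, and on a true sample the loss of $T_n^*$ is at most that of $T_n$. The excluded values of $Y^{n_1}$ have probability at most $2e^{-nr^2}$, and the loss never exceeds $2B$. □

The two lemmas combine as follows.

**PROPOSITION 1.** *Let $n\ge3$, $r\le1$ and $\ell\ge\log n$. Suppose that $A\neq\emptyset$, $H(r,A)\le nr^2$ and $\ell^2\le nr^2$. Put $\varepsilon=\{\ell^2/(nr^2)\}^{1/6}$. For every estimator $T$ one can choose $k$, $\gamma$ and $q$ in (3.1), independently of $\pi$, so that $\Lambda(\pi,\theta)=E_\theta L$ has the following property. If $\theta\in A$ and $\theta'\in\Omega$ satisfy*

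$$h(\theta,\theta')\le n^{-2},\qquad\Lambda(\pi,\theta')\le e^\ell,\qquad U_n(\pi,\theta',2Dr)\le1/n,\tag{3.4}$$

*then*

$$U_n\big(\pi,\theta,(2D+1)r\big)\le2/n\tag{3.5}$$

*and*

$$R_n(\pi,\theta)\le R_n(T,\theta)+Cr^2\varepsilon.\tag{3.6}$$

PROOF. The assumptions give $n^{-1/6}\le\varepsilon\le1$, $r\ge n^{-1/2}$ and $e^{-nr^2}\le1/n\le r^2\varepsilon$. Take

$$\gamma=\frac\varepsilon2,\qquad k=\Big\lceil\frac{\varepsilon\sqrt n}{4r}\Big\rceil\le\Big\lceil\frac n4\Big\rceil\le\frac n2,$$

and take $q$ from Lemma 3. Since $kr/\sqrt n\le\varepsilon/4+n^{-1/2}\le2\varepsilon$, that lemma gives

$$E_\theta K(\theta,q)\le R_n(T,\theta)+Cr^2\varepsilon.$$

The total variation distance between $P_\theta^n$ and $P_{\theta'}^n$ is at most $\sqrt n\,h(\theta,\theta')\le1/n$, and $h(\theta,\theta')\le r$. This proves (3.5). It follows that $V\le(2D+1)^2r^2+4/n\le Cr^2$ in Lemma 2. By (2.3),

$$E_\theta\log L\le(n+1)K(\theta,\theta')+\ell\le(B+1)\ell.$$

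Finally, $\ell=\varepsilon^3r\sqrt n$, so $\ell/(\gamma k)\le8r^2\varepsilon$. Lemma 2 now gives (3.6). □

## 4. General results

In Sections 4.1 and 4.2, $r_n$ is a positive sequence with

$$r_n\to0,\qquad\frac{nr_n^2}{(\log n)^2}\to\infty.\tag{4.1}$$

We write

$$\Delta_n=r_n^2\left(\frac{(\log n)^2}{nr_n^2}\right)^{1/6},$$

so that $\Delta_n=o(r_n^2)$.

### 4.1. *Arbitrary priors*

The hypotheses of the first theorem resemble the entropy and tail conditions used for posterior rates. No lower bound on prior mass is required.

**THEOREM 1.** *Assume (2.1) and (4.1). Let $\pi$ be a prior, and suppose that for all large $n$ there are measurable sets $\Omega_n$ with*

$$H(r_n,\Omega_n)\le nr_n^2,\qquad\pi(\Omega_n^c)\le n^{-3}.$$

*Then, for every estimator $T$ and all large $n$,*

$$\pi\{\theta:R_n(\pi,\theta)>R_n(T,\theta)+C\Delta_n\}\le3n^{-2}.$$

*In particular, for $\pi$-almost every $\theta$, (1.1) holds for all large $n$.*

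PROOF. Apply Proposition 1 with $A=\Omega_n$, $r=r_n$, $\ell=4\log n$ and $\theta'=\theta$. Recall that $\int\Lambda\,d\pi=1$. By Markov's inequality and (2.4), the set of $\theta$ that lie outside $\Omega_n$ or violate (3.4) has prior probability at most

$$n^{-3}+n^{-4}+n\big(2n^{-3}+4e^{-nr_n^2}\big).$$

This is at most $3n^{-2}$ for large $n$. The Borel–Cantelli lemma gives the last statement. □

### 4.2. *Totally bounded spaces*

We now choose the prior so that the exceptional set is empty. Let $F_a$ be countably many finite nonempty subsets of $\Omega$, and let $w_a>0$ be weights with sum one. Let $u_a$ be the uniform distribution on $F_a$. Denote by $\Pi$ the set of priors

$$\pi=\tfrac12\sum_aw_a(\mu_a+u_a),\qquad\mu_a\text{ a probability on }F_a.\tag{4.2}$$

**LEMMA 4.** *Let $\Phi_a(\pi,\theta)\ge0$. Suppose that $\Phi_a(\cdot,\theta)$ is finite and continuous on $\Pi$, in total variation, for each $\theta\in F_a$. Suppose also that $\int\Phi_a(\pi,\theta)\,d\pi(\theta)\le c_a$ for all $\pi\in\Pi$. Then some $\pi\in\Pi$ satisfies*

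$$\Phi_a(\pi,\theta)\le2c_a/w_a\qquad\text{for all }a\text{ and all }\theta\in F_a.$$

*The functions $\Lambda(\pi,\theta)$ and $U_n(\pi,\theta,u)$ have the required continuity.*

PROOF. The sequences $\mu=(\mu_a)$ form a compact convex set in the product topology. The prior (4.2) depends continuously on $\mu$ in total variation. Associate with $\mu$ the set of all $(\nu_a)$ such that each $\nu_a$ is carried by the maximizers of $\Phi_a(\pi,\cdot)$ on $F_a$. This correspondence has nonempty convex values and a closed graph. On a compact convex subset of a Hausdorff locally convex space, such a correspondence has a fixed point [Fan (1952), Glicksberg (1952)]. At the fixed point,

$$\max_{\theta\in F_a}\Phi_a(\pi,\theta)=\int\Phi_a\,d\mu_a\le\frac2{w_a}\int\Phi_a\,d\pi\le\frac{2c_a}{w_a}.$$

For the last claim, let $m_\pi$ be the marginal density of $Y^{n+1}$, and let $g_\pi$ be the density (3.2). Both are mixtures over $\pi$ of fixed probability densities, so both are continuous in $L_1$. Including the auxiliary variable in the integral,

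$$\Lambda(\pi,\theta)=\int g_\pi\,\frac{\prod_{i\le n+1}p_\theta(y_i)}{m_\pi}.$$

For $\theta\in F_a$ the ratio is at most $2|F_a|/w_a$. If the priors converge, every subsequence has a further subsequence along which this ratio converges almost everywhere. Continuity of $\Lambda$ follows by dominated convergence. The same argument applies to $U_n$, since a posterior probability is a bounded ratio of two functions that are continuous in $L_1$. □

**THEOREM 2.** *Assume (2.1) and (4.1), and suppose that $H(r_n,\Omega)\le nr_n^2$ for all large $n$. For every countable family $\mathcal T$ of estimators there is a discrete prior $\pi$ on $\Omega$ such that, for each $T\in\mathcal T$ and all large $n$,*

$$\sup_{\theta\in\Omega}\{R_n(\pi,\theta)-R_n(T,\theta)\}\le C\Delta_n.$$

PROOF. List $\mathcal T$ as $T^{(1)},T^{(2)},\ldots$, with repetitions if necessary. Choose $n_0\ge5$ so that Proposition 1 applies for all $n\ge n_0$ with $A=\Omega$, $r=r_n$ and $\ell=4\log n$. Let $\Lambda_n^{(i)}$ be the function it provides for $T^{(i)}$.

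Since $r_n\to0$, the space $\Omega$ has a finite $n^{-2}$-net $F_n$. For $n\ge n_0$ put $w_n=n_0/\{n(n+1)\}$ and

$$\Phi_n(\pi,\theta)=\sum_{i\le n}\Lambda_n^{(i)}(\pi,\theta)+\tfrac14e^{nr_n^2}\,U_n(\pi,\theta,2Dr_n).$$

By Lemma 2 and (2.4), $\int\Phi_n\,d\pi\le n+1$. Lemma 4 gives a prior for which $\Phi_n\le2n(n+1)^2\le n^4$ on $F_n$, for every $n\ge n_0$.

For large $n$ we have $4n^4e^{-nr_n^2}\le1/n$. Then (3.4) holds for every $\theta\in\Omega$ and every $i\le n$, with $\theta'$ a nearest point of $F_n$. Apply (3.6). □

### 4.3. *General spaces*

At a parameter where $T$ converges much faster than $r_n$, the remainder in Theorem 2 may exceed the risk of $T$. The next theorem has a remainder that follows the pointwise rate. It makes no assumption on the size of $\Omega$.

**THEOREM 3.** *Assume (2.1). For every countable family $\mathcal T$ of estimators there is a discrete prior $\pi$ on $\Omega$ with the following property. Let $A\subset\Omega$ and $0<b\le1$, and suppose that*

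$$\sup_{\theta\in A}R_n(T',\theta)=O(n^{-b})\qquad\text{for some }T'\in\mathcal T.$$

*Then, for every $T\in\mathcal T$, every $\delta>0$ and all large $n$,*

$$\sup_{\theta\in A}\{R_n(\pi,\theta)-R_n(T,\theta)\}\le n^{-(1+5b)/6+\delta}.$$

The proof is in the Appendix. The additional difficulty is that parameters with slow rates can inflate the posterior spread at parameters with fast rates. We prevent this by giving smaller weights to the slow parameters.

Note that $(1+5b)/6>b$ when $b<1$. Taking $A$ to be a single point gives

$$\limsup_{n\to\infty}\frac{R_n(\pi,\theta)}{R_n(T,\theta)}\le1\tag{4.3}$$

for every $T\in\mathcal T$ and every $\theta$ at which $R_n(T,\theta)=n^{-b+o(1)}$ for some $b\in(0,1)$. The exponent may depend on $\theta$ and on $T$.

### 4.4. *Posterior means*

In Gaussian models the results carry over to squared error. Let an observation be a pair $(X,\theta(X)+e)$, where $X$ has a known law and $e$ is independent of $X$. Either $\theta$ is real valued and $e$ is standard normal, or $\theta$ takes values in $\ell_2$ and $e$ is a sequence of independent standard normals. Put $\|\theta\|^2=E|\theta(X)|^2$.

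Assume that, for some $M_0<\infty$ and $0<\kappa\le1$,

$$\sup_x|\theta(x)|\le M_0,\qquad\sup_x|\theta(x)-\eta(x)|\le M_0\|\theta-\eta\|^\kappa\qquad(\theta,\eta\in\Omega).\tag{4.4}$$

In this subsection constants may depend on $M_0$. Let $\mathcal Q$ consist of the densities corresponding to all mean functions bounded by $M_0$.

To check (2.1), condition on $X$ and let $s\le2M_0$ be the distance between the means of $q_3$ and $q_4$. Under $q_4$, the ratio $q_3/q_4$ has the law of $\exp(sN-s^2/2)$ with $N$ standard normal. Hence $E(q_3/q_4-1)^4\le Cs^4$. Also $E(q_1/q_2)^2\le C$. By the Cauchy–Schwarz inequality, the conditional integral in (2.1) is at most $Cs^2$. The conditional squared Hellinger distance is $2(1-e^{-s^2/8})$, which lies between $s^2/C$ and $s^2/4$. Integration over $X$ proves (2.1) and shows that $h$ and $\|\cdot\|$ are equivalent.

Write $\hat\theta_n$ for the posterior mean.

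**THEOREM 4.** *In a Gaussian model satisfying (4.4), Theorems 1–3 hold for arbitrary estimators $T_n$ of the mean function, with the risks replaced by $E_\theta\|\hat\theta_n-\theta\|^2$ and $E_\theta\|T_n-\theta\|^2$, and with the following remainders. In Theorems 1 and 2, $\Delta_n$ is replaced by $\Delta_n+r_n^{2+2\kappa}$. In Theorem 3, $(1+5b)/6$ is replaced by $\min\{(1+5b)/6,(1+\kappa)b\}$.*

PROOF. Projecting each value $T_n(x)$ on the ball of radius $M_0$ does not increase the loss. After this projection the corresponding density is in $\mathcal Q$, and its Kullback–Leibler loss is $\|T_n-\theta\|^2/2$.

Fix the data and $x$, and put $v=\theta(x)-\hat\theta_n(x)$. Apply (2.3) to the function $z\mapsto\langle v,z-\theta(x)\rangle$. It shows that the divergence of the true law of the response given $X=x$ from its predictive law is at least

$$\frac{|v|^2}2-\log\int e^{\langle v,\eta(x)-\hat\theta_n(x)\rangle}\,d\pi(\eta|Y^n)\ge\frac{|v|^2}2-C|v|^2\int|\eta(x)-\theta(x)|^2\,d\pi(\eta|Y^n).$$

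The inequality holds because the exponent is bounded and has posterior mean zero. Integrate over $x$ and use (4.4) and Jensen's inequality to get

$$\tfrac12\|\hat\theta_n-\theta\|^2\le K(\theta,\hat p_n)+C\int\|\eta-\theta\|^{2+2\kappa}\,d\pi(\eta|Y^n).$$

Each of Theorems 1–3 is proved by applying Proposition 1, so (3.5) holds at the parameters concerned. The expectation of the last term is therefore at most $C(r^{2+2\kappa}+1/n)$. In Theorems 1 and 2, $r=r_n$. In Theorem 3, $r^2=n^{-\beta}$ with $\beta<b$ arbitrarily close to $b$. □

### 4.5. *Discussion*

Theorem 1 answers the first question of the introduction. Beyond the tolerance $C\Delta_n$, the set where a given estimator beats the Bayes estimate has summable prior probability. Theorems 2 and 3 answer the second.

In Theorem 2 the prior must in general depend on the competitors. Given $\pi$, one can take $T_n$ to be a constant located where $R_n(\pi,\cdot)$ is nearly largest.

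The analogue of Theorem 2 at the minimax scale is false for a single normal mean $\theta\in[-1,1]$. Let $T_n$ be the sample mean for even $n$ and $0$ for odd $n$. Suppose that a posterior mean matched its squared error risk up to $o(1/n)$, uniformly in $\theta$. For odd $n$ we would have $E_0\hat\theta_n^2=o(1/n)$. Gaussian integration by parts gives

$$nE_0\operatorname{Var}(\eta|Y^n)=E_0\Big[\hat\theta_n\sum_{i\le n}Y_i\Big]=o(1).$$

Thus the posterior second moment has expectation $o(1/n)$. One more observation multiplies the posterior density by at most $e^{2|Y_{n+1}|+1/2}$, so $E_0\hat\theta_{n+1}^2=o(1/n)$ as well. By contiguity, the risk of $\hat\theta_{n+1}$ at $\theta=2/\sqrt n$ is at least $(4-o(1))/n$. The risk of $T_{n+1}$ is $1/(n+1)$, a contradiction.

## 5. Example 1: Regression

Let $X$ be uniform on $[0,1]$ and let the errors be standard normal. As in Section 5 of Shen and Wasserman (2001), take a uniformly bounded orthonormal basis $(\psi_j)$, an integer $p\ge1$, and the parameter space

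$$\Omega_M=\Big\{\theta=\sum_j\theta_j\psi_j:\ \sum_jj^{2p}\theta_j^2<M\Big\}.$$

They construct a prior on $\Omega_M$ whose posterior attains the rate $n^{-p/(2p+1)}$. Our results give exact risk comparisons.

**COROLLARY 1.** *For every sequence $T_n$ of estimators of the regression function there is a prior on $\Omega_M$ such that*

$$E_\theta\|\hat\theta_n-\theta\|^2\le E_\theta\|T_n-\theta\|^2+o\big(n^{-2p/(2p+1)}\big)$$

*uniformly in $\theta\in\Omega_M$. For an arbitrary prior on $\Omega_M$, the same inequality holds at almost every $\theta$. There is a prior on $\Omega_M$ for which the ratio of the maximum risk of $\hat\theta_n$ to the minimax risk tends to one.*

PROOF. The functions in $\Omega_M$ are uniformly bounded by the Cauchy–Schwarz inequality. For a difference $v$ of two of them and any integer $J\ge1$,

$$\sup_x|v(x)|\le C\sum_j|v_j|\le C\big(\sqrt J\,\|v\|+J^{-1/2}\big),$$

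where $C$ depends on $M$ and the basis. Taking $J=\lceil1/\|v\|\rceil$ gives (4.4) with $\kappa=1/2$.

The $L_2$ entropy of the ellipsoid $\Omega_M$ is of order $u^{-1/p}$. So we may take $r_n$ to be a multiple of $n^{-p/(2p+1)}$, and the minimax risk is of order $r_n^2$; see Yang and Barron (1999). Now apply Theorem 4. For the last statement, choose $T_n$ with maximum risk within a factor $1+1/n$ of the minimax risk. □

## 6. Example 2: Many normal means

Let each observation be $\theta+e$, where $\theta\in\ell_2$ and $e$ has independent standard normal coordinates. The sample mean is sufficient, so this is the sequence model with noise level $n^{-1/2}$. Condition (4.4) holds with $\kappa=1$ on every bounded set.

**COROLLARY 2.** *Let $\Omega$ be a bounded subset of $\ell_2$, and let $\mathcal T$ be a countable family of estimators of $\theta$. Let $A_1,A_2,\ldots$ be subsets of $\Omega$ whose minimax squared error risks are $n^{-b_j+o(1)}$, with $0<b_j<1$. There is one prior on $\Omega$ with both of the following properties.*

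*(i) If $T\in\mathcal T$, $\theta\in\Omega$ and $E_\theta\|T_n-\theta\|^2=n^{-b+o(1)}$ with $0<b<1$, then*

$$\limsup_{n\to\infty}\frac{E_\theta\|\hat\theta_n-\theta\|^2}{E_\theta\|T_n-\theta\|^2}\le1.$$

*(ii) For each $j$, the ratio of the maximum risk of $\hat\theta_n$ over $A_j$ to the minimax risk over $A_j$ tends to one.*

PROOF. Add to $\mathcal T$ an asymptotically minimax estimator for each $A_j$, and use Theorem 3 in the form given by Theorem 4. The exponent of the remainder is strictly larger than $b$ whenever $0<b<1$. □

The sets $A_j$ need not be convex, symmetric or nested. If $\mathcal T$ contains the adaptive estimator of Efromovich and Pinsker (1984), Theorem 4 likewise shows that $\hat\theta_n$ attains the constant of Pinsker (1980) on every Sobolev ellipsoid in $\Omega$ on which that estimator does.

We now show that the growth condition in (4.1) is sharp for Theorem 2.

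**THEOREM 5.** *Let $r_n=(\log n)/\sqrt n$. In the normal means model there are a bounded countable set $\Omega\subset\ell_2$, with $H(r_n,\Omega)\le nr_n^2$ for all large $n$, and an estimator $T$, such that every prior $\pi$ on $\Omega$ satisfies*

$$\limsup_{n\to\infty}\ r_n^{-2}\sup_{\theta\in\Omega}\{R_n(\pi,\theta)-R_n(T,\theta)\}>0.$$

PROOF. Put

$$n_j=4^j,\qquad x_j=\frac{\log n_j}{20},\qquad a_j=\frac{x_j}{\sqrt{n_j}},\qquad m_j=\big\lfloor e^{(x_j-8)^2/2}\big\rfloor.$$

We use only those $j$ for which $x_j\ge8$. Let $G_j$ consist of $2^jm_j$ coordinate vectors, each multiplied by $a_j$, with different coordinates used for different $j$. Split $G_j$ into $2^j$ groups of size $m_j$. Since $2^j=e^{10x_j}$,

$$|G_j|\ge\exp(x_j^2/2+2x_j).\tag{6.1}$$

Let $\Omega=\bigcup_jG_j$.

For large $n$, all points of the sets $G_j$ with $n_j\ge n$ are within Hellinger distance $r_n$ of one another. There are at most $\log n$ other sets $G_j$, and each has at most $\sqrt n\exp\{(\log n)^2/800\}$ points. Hence $H(r_n,\Omega)\le(\log n)^2$ for large $n$.

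At sample size $n_j+s$, where $1\le s\le2^j$, let $T$ select the point in the $s$th group of $G_j$ whose coordinate has the largest average over the first $n_j$ observations. Define $T$ arbitrarily at other sample sizes. If $\theta$ is in that group, the probability of a wrong selection is at most

$$P(N\le-4)+m_jP(N\ge x_j-4)\le e^{-8}+e^{24-4x_j}\le2e^{-8},$$

where $N$ is standard normal. A wrong selection has loss $a_j^2$. Thus

$$R_{n_j+s}(T,\theta)\le2e^{-8}a_j^2.\tag{6.2}$$

Now fix a prior. Put $n^*=n_j+2^j$ and $\tau=\exp(n^*a_j^2/2)$, so that $\tau\le\exp(x_j^2/2+1)$. For $\theta\in G_j$, the likelihood ratio $dP_\theta^{n^*}/dP_0^{n^*}$ exceeds $\tau$ with $P_\theta$-probability $1/2$. Therefore

$$E_\theta\pi(\{\theta\}|Y^{n^*})\le\tfrac12+\tau E_0\pi(\{\theta\}|Y^{n^*}).$$

Average over $G_j$ and use (6.1). Some $\theta\in G_j$ satisfies $E_\theta\pi(\{\theta\}|Y^{n^*})\le2/3$.

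The same bound holds at every smaller sample size. This is trivial if $\pi(\{\theta\})=0$. Otherwise $1/\pi(\{\theta\}|Y^n)$ is a positive $P_\theta$-martingale, so its reciprocal is a submartingale.

Let $s$ be the group of this $\theta$, let $n=n_j+s$, and write $w=\pi(\{\theta\}|Y^n)$. In the coordinate belonging to $\theta$, the true law is $N(a_j,1)$ and the predictive law is $wN(a_j,1)+(1-w)N(0,1)$. Since $a_j\le1$, their total variation distance is at least $(1-w)a_j/3$. The inequalities of Pinsker and Jensen give

$$R_n(\pi,\theta)\ge\tfrac29a_j^2(1-E_\theta w)^2\ge\tfrac2{81}a_j^2.$$

By (6.2), the difference of the risks is at least $a_j^2/50$. Finally, $a_j^2\ge r_n^2/400$. □

## 7. Discussion

Large parameter spaces make the choice of prior difficult, but they also give a fixed prior room to serve every sample size. Under (2.1), once the effective dimension $nr_n^2$ is large compared with $(\log n)^2$, keeping the prior fixed and on the parameter space costs only $o(r_n^2)$ in risk.

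The results have limits. The priors in Theorems 2 and 3 come from a fixed point theorem, and we give no method for computing them. Condition (2.1) excludes models with varying supports. We treat Kullback–Leibler loss and the associated squared error, but not the supremum norm or individual functionals. Theorem 3 does not give efficiency at the parametric rate or at rates slower than every power of $n$. We do not know whether the exponent $1/6$ can be improved.

## APPENDIX: TECHNICAL PROOFS

PROOF OF LEMMA 1. Let $F$ be an $r$-net of $A$ with at most $e^{nr^2}$ points. Let $S$ maximize over $F$ the likelihood of the first $n_1=\lfloor n/2\rfloor\ge n/3$ observations. Fix $\theta\in A$, choose $\theta'\in F$ with $h(\theta,\theta')\le r$, and put $t=(B+1)nr^2$. By Markov's inequality and (2.2),

$$P_\theta\Big(\prod_{i\le n_1}\frac{p_\theta(Y_i)}{p_{\theta'}(Y_i)}>e^t\Big)\le e^{-t}(1+Br^2)^{n_1}\le e^{-nr^2}.$$

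For $\eta\in F$ with $h(\theta,\eta)>Dr$,

$$P_\theta\Big(\prod_{i\le n_1}\frac{p_\eta(Y_i)}{p_\theta(Y_i)}\ge e^{-t}\Big)\le e^{t/2}\Big(1-\frac{h^2(\theta,\eta)}2\Big)^{n_1}\le e^{t/2-nD^2r^2/6}=e^{-2nr^2}.$$

Outside the union of these events, $\theta'$ has larger likelihood than every such $\eta$. This proves the first claim.

Now draw $\theta$ from $\pi$, the data from $P_\theta$, and $\eta$ from the posterior. The pairs $(\theta,Y^n)$ and $(\eta,Y^n)$ have the same law. If $h(\theta,\eta)>2Dr$, then one of $\theta$ and $\eta$ is more than $Dr$ away from $S$. This gives (2.4). □

The next lemma uses the information bound of Yang and Barron (1999) to deduce an entropy bound from a rate.

**LEMMA 5.** *Let $0<b<1$. Suppose that $R_n(T,\theta)\le cn^{-b}$ for all $n\ge1$ and all $\theta\in A$. Then, for all $n\ge1$,*

$$H\big(\sqrt{8c}\,n^{-b/2},A\big)\le2\Big(2B+\frac{cn^{1-b}}{1-b}+\log2\Big).$$

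PROOF. Put $u=\sqrt{8c}\,n^{-b/2}$. Let $\theta$ be uniform on a finite set $F\subset A$ whose points are more than $u$ apart. By Markov's inequality, $h(\theta,T_n)\le u/2$ with probability at least $1/2$. In that event $\theta$ is the point of $F$ nearest to $T_n$. Fano's inequality gives $\log|F|\le2(I+\log2)$, where $I$ is the mutual information between $\theta$ and $Y^n$.

The information $I$ is at most the average divergence of $P_\theta^n$ from any fixed law. Use the law with density $\prod_{k<n}T_k(y_{k+1})$, where $T_0$ is any member of $\mathcal Q$, and average over the auxiliary variable. This gives

$$I\le2B+\sum_{k=1}^{n-1}ck^{-b}\le2B+\frac{cn^{1-b}}{1-b}.$$

A largest such set $F$ is a $u$-net of $A$. □

PROOF OF THEOREM 3. We first construct the prior and then verify (3.4).

*Step 1: nets and weights.* List $\mathcal T$ as $T^{(1)},T^{(2)},\ldots$. Consider all quadruples $(T',c,b,\beta)$ with $T'\in\mathcal T$, $c$ a positive integer, and $0<\beta<b<1$ rational, for which the set

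$$\{\theta:R_n(T',\theta)\le cn^{-b}\text{ for all }n\ge1\}$$

is nonempty. If there are none, there is nothing to prove. Otherwise enumerate them, and write $A_j$, $b_j$ and $\beta_j$ for the set and the exponents of the $j$th.

By Lemma 5 we can choose integers $N_j\ge e^j$ such that

$$H(n^{-b_j/2}\log n,A_j)\le n^{1-b_j}\log n\qquad\text{for }n\ge\log N_j,\tag{A.1}$$

$$H(n^{-2},A_j)\le n^{\log\log n}\qquad\text{for }n\ge N_j.\tag{A.2}$$

Increase $N_j$ so that, for $n\ge N_j$, Proposition 1 applies with $A=A_j$, $r=n^{-\beta_j/2}$ and $\ell=(\log n)^3$. Let $\Lambda_{j,n}^{(s)}$ be the function it provides for $T^{(s)}$. Write $U_{j,n}(\pi,\theta)=U_n(\pi,\theta,2Dn^{-\beta_j/2})$.

For $n\ge N_j$, let $F_{j,n}$ be a smallest $n^{-2}$-net of $A_j$, and put

$$w_{j,n}=W^{-1}\exp\{-(\log n)^{3-b_j}\},$$

where $W$ makes the weights sum to one. At most $\log n$ indices $j$ have $N_j\le n$, and $3-b_j>2$. Hence $W<\infty$ and

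$$\sum_{j,n}w_{j,n}^{1/2}<\infty.\tag{A.3}$$

Let $\Pi$ be the corresponding class (4.2).

*Step 2: a bound valid for all $\pi\in\Pi$.* Fix $j$. Choose $\beta'\in(\beta_j,b_j)$ and then $a\in(3-b_j,3-\beta')$. Write $t=\log n$ and $r=n^{-\beta_j/2}$. We claim that

$$\sup_{\pi\in\Pi}\int U_{j,n}(\pi,\theta)\,d\pi(\theta)=O(e^{-t^a/2}).\tag{A.4}$$

Call a pair $(i,k)$, with $k\ge N_i$, *heavy* if $(\log k)^{3-b_i}\le t^a$. By (A.3), the other pairs have total weight $O(e^{-t^a/2})$. Let $\Omega_n$ be the union of two kinds of sets: the nets $F_{i,k}$ of heavy pairs with $b_i\le\beta'$, and the whole sets $A_i$ of heavy pairs with $b_i>\beta'$. Then $\pi(\Omega_n^c)=O(e^{-t^a/2})$ uniformly over $\Pi$.

For a set of the first kind, $\log k\le t^\sigma$, where $\sigma=a/(3-\beta')<1$. By (A.2),

$$\log|F_{i,k}|\le\exp(t^\sigma\log t)=n^{o(1)}.$$

For large $n$ there are at most $n$ such pairs.

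For a set of the second kind, $i\le\log N_i\le\log k\le t^{3/2}\le n$. So there are at most $n$ such sets, and (A.1) applies to each of them at sample size $n$. For large $n$, uniformly in these $i$,

$$n^{-b_i/2}t\le n^{-\beta'/2}t\le r\qquad\text{and}\qquad H(r,A_i)\le n^{1-\beta'}t.$$

It follows that $H(r,\Omega_n)\le n^{1-\beta_j}=nr^2$ for large $n$. The priors in $\Pi$ are discrete, so (2.4) applies to $\Omega_n$ and gives (A.4).

*Step 3: the fixed point.* Let $v_{j,n}$ be the left side of (A.4) plus $e^{-n}$, and put

$$\Phi_{j,n}=\sum_{s\le n}\Lambda_{j,n}^{(s)}+\frac{U_{j,n}}{v_{j,n}}.$$

Then $\int\Phi_{j,n}\,d\pi\le n+1$ for all $\pi\in\Pi$. Lemma 4 gives one prior $\pi$ such that, for all $j$ and all $n\ge N_j$,

$$\Phi_{j,n}(\pi,\theta')\le2W(n+1)\exp\{(\log n)^{3-b_j}\}\qquad\text{for }\theta'\in F_{j,n}.$$

For fixed $j$ and large $n$, the right side is at most $\exp\{(\log n)^3\}$. Its product with $v_{j,n}$ is at most $1/n$, by (A.4) and because $a>3-b_j$. Thus (3.4) holds for every $\theta\in A_j$, with $\theta'$ a nearest point of $F_{j,n}$. By Proposition 1, for each $T\in\mathcal T$ and all large $n$,

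$$\sup_{\theta\in A_j}\{R_n(\pi,\theta)-R_n(T,\theta)\}\le Cn^{-(1+5\beta_j)/6}\log n.$$

Finally, let $A\ne\emptyset$ and $b$ be as in the theorem. All risks are at most $2B$, so $A\subset A_j$ for some $j$ with $b-\delta<\beta_j<b_j<b$. The last display gives the result. □

## REFERENCES

AXELROD, B., GARG, S., HAN, Y., SHARAN, V. and VALIANT, G. (2024). On the statistical complexity of sample amplification. *Ann. Statist.* **52** 2767–2790.

BARRON, A. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation* (T. M. Cover and B. Gopinath, eds.) 85–91. Springer, New York.

BARRON, A. and HENGARTNER, N. (1998). Information theory and superefficiency. *Ann. Statist.* **26** 1800–1825.

BIRGÉ, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65** 181–237.

BROWN, L. D., LOW, M. G. and ZHAO, L. H. (1997). Superefficiency in nonparametric function estimation. *Ann. Statist.* **25** 2607–2625.

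EFROMOVICH, S. YU. and PINSKER, M. S. (1984). A learning algorithm for nonparametric filtering. *Automat. Remote Control* **45** 1434–1440.

FAN, K. (1952). Fixed-point and minimax theorems in locally convex topological linear spaces. *Proc. Nat. Acad. Sci. U.S.A.* **38** 121–126.

GÁCS, P. (2005). Uniform test of algorithmic randomness over a general space. *Theoret. Comput. Sci.* **341** 91–137.

GHOSAL, S., GHOSH, J. K. and VAN DER VAART, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

GLICKSBERG, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. Amer. Math. Soc.* **3** 170–174.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

HOFFMANN, M., ROUSSEAU, J. and SCHMIDT-HIEBER, J. (2015). On adaptive posterior concentration rates. *Ann. Statist.* **43** 2259–2295.

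LE CAM, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.* **1** 277–329.

LE CAM, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

LEVIN, L. A. (1976). Uniform tests of randomness. *Soviet Math. Dokl.* **17** 337–340.

LI, J. Q. and BARRON, A. (2000). Mixture density estimation. In *Advances in Neural Information Processing Systems* **12** 279–285. MIT Press.

NGUYEN, H. D., WESTERHOUT, J. and ARBEL, J. (2026). Sieve-free ReLU Bayesian priors with near-minimax posterior contraction. arXiv:2610.23308.

PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

RITOV, Y., BICKEL, P. J., GAMST, A. C. and KLEIJN, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: Can it be CODA? *Statist. Sci.* **29** 619–639.

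RYABKO, D. (2019). On asymptotic and finite-time optimality of Bayesian predictors. *J. Mach. Learn. Res.* **20**.

SHEN, X. and WASSERMAN, L. (2001). Rates of convergence of posterior distributions. *Ann. Statist.* **29** 687–714.

WALD, A. (1950). *Statistical Decision Functions.* Wiley, New York.

YANG, Y. and BARRON, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564–1599.

ZHAO, L. H. (2000). Bayesian aspects of some nonparametric problems. *Ann. Statist.* **28** 532–552.
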